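# On the randomized real-number complexity of quadratic programming with two or more quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A quadratic function of $n$ variables can be minimized over the intersection of a ball and an ellipsoid in polynomial time, but the best bound we know of in the literature is $O(n^6)$. We show that, in the real-number model, a randomized algorithm finds a feasible $\rho$-optimal point of any strictly feasible instance in $\tilde O(n^\omega+n^2\log\log(\Omega\chi/\rho))$ operations, with probability at least $3/4$. Here $\omega>2$ is any admissible exponent for matrix multiplication, $\Omega$ bounds the coefficients, and $1/\chi$ is a given margin of strict feasibility. No genericity is assumed, and the order $\log\log(1/\rho)$ is optimal. For a fixed number $m\ge3$ of convex quadratic constraints, one of them a ball, the bound is $\tilde O(n^{m+\varepsilon}+n^m\log\log(\Omega\chi/\rho))$ for any fixed $\varepsilon>0$. Nonconvex constraints are also covered, if they may be violated by $\rho$. All bounds count arithmetic operations, not bit operations.

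**Keywords** Quadratic problems · CDT problem · Real-number complexity · Polynomial systems

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60 · 68W30

## 1 Introduction

Nonconvex quadratic problems with a fixed number of quadratic constraints can be solved in polynomial time, although their semidefinite relaxation need not be exact. This paper studies how fast they can be solved. We consider

$$v^*=\min\{f_0(x):\ f_i(x)\le0,\ i=1,\dots,m\},\qquad f_i(x)=x^TA_ix+2a_i^Tx+c_i, \tag{1}$$

where $x\in\mathbb R^n$, the matrices $A_i$ are symmetric, and $m\ge2$ is fixed. The first constraint is a ball constraint, with $f_1(x)=\|x\|^2+c_1$ and $c_1\ge-1$. The main case is $m=2$ with $A_2$ positive definite. This is the Celis–Dennis–Tapia (CDT) problem, which comes from trust region methods for equality constrained optimization [7].

In [8] Consolini and Locatelli solve the CDT problem by enumerating its Lagrange multipliers. Under a controllability and a transversality assumption, they find a feasible $\rho$-optimal point in the real-number model in time polynomial in $n$, $\log\Omega$, $\log\chi$ and $\log(1/\rho)$. The parameters $\Omega$ and $\chi$ measure the size of the data and strict feasibility. For commuting Hessians their explicit bound is $\tilde O(n^8\log(\Omega\chi/\rho))$, a count which includes the bit operations of a bivariate solver.

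In [23] Sakaue, Nakatsukasa, Takeda and Iwata solve almost all instances with $m=2$ through a two-parameter eigenvalue problem. This takes $O(n^6)$ arithmetic operations at fixed precision, and it is still the cost quoted in the recent paper [28]. In [3] Bienstock proves polynomial solvability in the bit model for every fixed $m$, allowing small constraint violations. He builds on Barvinok's feasibility test [2]; see also the $n^{O(m)}$ algorithm of Grigoriev and Pasechnik [12]. For generic data, the symbolic homotopy method of [22] is at least quadratic in the number of complex critical points, which is $2^m\binom nm$ when all constraints are active [19]. For a single ball constraint, Ye [27] obtains a doubly logarithmic dependence on the accuracy.

*Statement of contribution* We prove that every strictly feasible CDT problem is solved by a randomized (Monte Carlo) algorithm in

$$\tilde O\big(n^\omega+n^2\log\log(\Omega\chi/\rho)\big)$$

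real-number operations. One can take $\omega<2.372$ [1]. Compared with the main theorem of [8], the genericity assumptions are removed, the exponent of $n$ drops to that of one matrix product, and the dependence on $\Omega$, $\chi$ and $\rho$ improves exponentially. We show that the order $\log\log(1/\rho)$ is necessary. For fixed $m\ge3$ we obtain the exponent $m+\varepsilon$, which nearly matches the number of critical points. For integer data with convex, strictly feasible constraints, the method also compares $v^*$ exactly with a given integer. The hidden constants are large, and we make no claim about bit complexity or numerical stability.

## 2 Outline of the paper

Section 3 contains the complexity statements and defines a small perturbation of (1).

Section 4 deals with the simpler case of a problem with a nondegenerate minimizer. There are three steps.

- First, we eliminate $x$ from the KKT conditions. This leaves $m$ equations of degree $O(n)$ in the multipliers, whose coefficients come from two determinants (Proposition 4.1).
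- Next, we add to each equation a tiny term of twice its degree. The new system has $O(n^m)$ solutions and can be solved in almost linear time (Proposition 4.3).
- Finally, we evaluate the objective and the constraints at all candidates simultaneously (Proposition 4.2), and recover $x$ only for the best one.

Section 5 reduces the general case to this one by choosing the perturbation at random. The proofs of the propositions are collected in Sect. 6.

## 3 Complexity statements and a perturbed problem

We charge one unit for an arithmetic operation on real numbers, a comparison, or a fair coin flip. Rounding and root extraction are not available. We fix $\varepsilon>0$, and $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Constants may depend on $m$, $\varepsilon$ and $\omega$. The symbol $\tilde O$ hides powers of logarithms of dimensions and degrees, but no dependence on the data or on the accuracy.

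The following tasks take $\tilde O(N)$ operations on dense inputs of size $N$ [4,10]: multiplication of polynomials in a fixed number of variables, evaluation and interpolation on product grids, univariate multipoint evaluation, finding a minimal linear recurrence, and recovering a polynomial from the power sums of its roots.

Let $n\ge2$ and $0<\rho\le1$, and let $\Omega\ge4$ bound the absolute values of the entries of all $A_i,a_i,c_i$. Put

$$\mathcal T(R)=n^\omega+n^{m+\varepsilon}+n^m\log\log R .$$

**Theorem 3.1** *There is a randomized algorithm which, after $\tilde O(\mathcal T(\Omega/\rho))$ operations, either reports failure or returns a point $\bar x$ with $f_i(\bar x)\le\rho$ for $i=1,\dots,m$. If (1) is feasible, then with probability at least $3/4$ it returns such a point with $f_0(\bar x)\le v^*+\rho$.*

Keeping the best point of $k$ independent runs reduces the error probability to $4^{-k}$. The theorem is proved in Sect. 5. For convex constraints it yields exactly feasible points.

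**Theorem 3.2** *Let $f_1,\dots,f_m$ be convex. Let $\chi\ge1$ be given such that some point $x_0$, which need not be known, satisfies $f_i(x_0)\le-1/\chi$ for $i=1,\dots,m$. Then, with probability at least $3/4$, a feasible point $\bar x$ with $f_0(\bar x)\le v^*+\rho$ is found in $\tilde O(\mathcal T(\Omega\chi/\rho))$ operations. For $m=2$ the cost is*

$$\tilde O\big(n^\omega+n^2\log\log(\Omega\chi/\rho)\big).$$

The parameter $\chi$ defined in [8] satisfies this hypothesis.

*Proof* Let $\tau=\rho/(7(n+1)\Omega\chi)$ and let $x^*$ be a minimizer. By convexity, $x'=(1-\tau\chi)x^*+\tau\chi x_0$ satisfies $f_i(x')+\tau\le0$ for all $i\ge1$. On the unit ball $f_0$ has Lipschitz constant at most $3(n+1)\Omega$, so $f_0(x')\le v^*+6(n+1)\Omega\chi\tau$. Apply Theorem 3.1 with accuracy $\tau$ to the constraints $f_i+\tau\le0$. Any output is feasible for (1), and with probability at least $3/4$ we get one of value at most $f_0(x')+\tau\le v^*+\rho$. For $m=2$ take $\varepsilon=\omega-2$. □

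The double logarithm cannot be avoided. The following bound is an analogue of Renegar's lower bound for polynomial zeros [20].

**Proposition 3.1** *Suppose that, for every $a\in[1/4,1]$, an algorithm has a positive probability of finding within $T$ operations a feasible $\rho$-optimal point of*
$$\min\{-x_1:\ \|x\|^2\le1,\ \|x\|^2\le a\}.$$
*Then $T\ge(1-o(1))\log_2\log_2(1/\rho)$ as $\rho\to0$.*

### 3.1 The perturbed problem

Write

$$f_i(x)=\hat x^TM_i\hat x,\qquad \hat x=\begin{pmatrix}x\\1\end{pmatrix},\qquad M_i=\begin{pmatrix}A_i&a_i\\a_i^T&c_i\end{pmatrix}.$$

We denote by $z$ the vector of the upper triangular entries of $M_0,\dots,M_m$. Let $0<\eta\le1/8$ and $\delta=\eta/(5(n+1))$. Given symmetric matrices $\Delta_0,\dots,\Delta_m$ with entries in $[0,\delta]$, the perturbed problem is

$$\bar v=\min\{\bar f_0(x):\ \bar f_i(x)\le0,\ i=1,\dots,m\}, \tag{2}$$

where $\bar f_0=f_0+\hat x^T\Delta_0\hat x$, and $\bar f_i=f_i+\hat x^T\Delta_i\hat x-\eta$ for $i\ge1$.

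**Observation 3.1** *If $\bar f_i(x)\le\eta$ for all $i\ge1$, then $\|x\|\le2$, $f_i(x)\le3\eta$ for all $i\ge1$, and $f_0(x)\le\bar f_0(x)+\eta$. If (1) is feasible, then (2) has a global minimizer and $\bar v\le v^*+\eta$.*

*Proof* We have $|\hat x^T\Delta_i\hat x|\le\eta(1+\|x\|^2)/5$. Thus $\bar f_1(x)\le\eta$ gives $(1-\eta/5)\|x\|^2\le1+11\eta/5$, so $\|x\|\le2$. On this ball $|\bar f_0-f_0|\le\eta$, and $f_i-2\eta\le\bar f_i\le f_i$ for $i\ge1$. All the claims follow. □

## 4 The case of regular problems

In this section $f_0,\dots,f_m$ are arbitrary quadratic functions, so the results apply to (2).

### 4.1 The KKT system in the multipliers

For $\mu=(\mu_1,\dots,\mu_m)$ let

$$H(\mu)=A_0+\sum_i\mu_iA_i,\qquad M(\mu)=M_0+\sum_i\mu_iM_i,\qquad D=\det H,\qquad P=\det M.$$

When $D(\mu)\ne0$, the Lagrangian has the unique stationary point

$$x(\mu)=-H(\mu)^{-1}\Big(a_0+\sum_i\mu_ia_i\Big).$$

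Define the polynomials

$$F_i=D\,\partial_iP-P\,\partial_iD,\quad G_i=\mu_iF_i\quad(i=1,\dots,m),\qquad F_0=DP-\sum_iG_i.$$

Their degrees are at most $2n+1$. Let $J$ be the Jacobian determinant of $G=(G_1,\dots,G_m)$.

**Observation 4.1** *If $D(\mu)\ne0$, then $f_i(x(\mu))=F_i(\mu)/D(\mu)^2$ for $i=0,\dots,m$.*

*Proof* By the Schur complement formula, $M(\mu)\hat x(\mu)=(0,\dots,0,P/D)^T$. Hence $P/D=\hat x^TM\hat x=f_0+\sum_i\mu_if_i$ at $x(\mu)$. The last entry of $\partial_i\hat x(\mu)$ is zero, so differentiation gives $\partial_i(P/D)=f_i(x(\mu))$. This proves the claim for $i\ge1$, and the preceding identity gives it for $i=0$. □

Thus $G(\mu)=0$ expresses the complementarity conditions.

**Definition 4.1** Let $E\ge4$. A global minimizer $x^*$ is *$E$-regular* if $x^*=x(\mu^*)$ for some $\mu^*\in\mathbb R^m$ with

$$G(\mu^*)=0,\qquad\|\mu^*\|_\infty\le E,\qquad|D(\mu^*)|\ge1/E,\qquad|J(\mu^*)|\ge1/E.$$

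It is *regular* if it is $E$-regular for some $E$.

**Definition 4.2** A polynomial with integer coefficients, in $z$ and possibly other variables, is *moderate* if its degree is at most $n^{O(1)}$ and the sum of the absolute values of its coefficients is at most $2^{n^{O(1)}}$.

Derivatives and coefficients of moderate polynomials are moderate. So are sums and products of $n^{O(1)}$ of them, and determinants of order $n^{O(1)}$ with moderate entries. In particular, $D,P,F_i,G_i,J$ are moderate in $(z,\mu)$.

### 4.2 Solving the system

**Proposition 4.1** *There are $n^{O(1)}$ nonzero moderate polynomials in $z$ such that, whenever none of them vanishes, all coefficients of $D$ and $P$ can be computed in $\tilde O(n^\omega+n^m)$ operations.*

**Proposition 4.2** *A real polynomial of degree at most $d$ in $m$ variables can be evaluated at any $O(d^m)$ real points in $O(d^{m+\varepsilon})$ operations.*

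**Proposition 4.3** *Let $d\ge2$ and $E\ge4$. Let $G_1,\dots,G_m$ be any real polynomials in $m$ variables, of degree at most $d$ and with coefficients bounded by $E$ in absolute value. In $O(d^{m+\varepsilon})+\tilde O(d^m)\log\log E$ operations, a randomized algorithm produces a list of at most $(2d)^m$ real points with the following property. For each real zero $\mu^*$ of $G$ with $\|\mu^*\|_\infty\le E$ and $|\det G'(\mu^*)|\ge1/E$, with probability at least $7/8$ the list contains a point $\mu$ with $\|\mu-\mu^*\|_\infty\le1/E$.*

The system in Proposition 4.3 need not be zero-dimensional. In the following algorithm $c$ is a sufficiently large integer constant.

> **Algorithm 1** (input: the problem, $E$ and $\eta$)
>
> 1. Compute $D$ and $P$ by Proposition 4.1, and then all $F_i$ and $G_i$.
> 2. Apply Proposition 4.3 to $G$, with $d=2n+1$ and with $E'=E^{n^c}$ in place of $E$.
> 3. Evaluate $D,F_0,\dots,F_m$ on the resulting list by Proposition 4.2.
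> 4. Among the points with $D\ne0$ and $F_i\le\eta D^2$ for all $i\ge1$, select a point $\mu$ minimizing $F_0/D^2$. Return $x(\mu)$, or report failure if there is no such point.

**Theorem 4.1** *Suppose that $\|z\|_\infty\le E$ and $\eta\ge1/E$, that no polynomial of Proposition 4.1 vanishes at $z$, and that there is an $E$-regular global minimizer $x^*$. Then Algorithm 1 takes $\tilde O(\mathcal T(E))$ operations. With probability at least $7/8$ it returns $\bar x$ with $f_i(\bar x)\le\eta$ for all $i\ge1$ and $f_0(\bar x)\le f_0(x^*)+\eta$.*

*Proof* The coefficients of $D,F_i,G_i$ are bounded by $E^{n^{O(1)}}$. So are their values and first derivatives within distance one of $\mu^*$. Since $|D(\mu^*)|\ge1/E$, the mean value theorem shows that, for $c$ large enough, every $\mu$ with $\|\mu-\mu^*\|_\infty\le1/E'$ satisfies

$$|D(\mu)|\ge\frac1{2E},\qquad\left|\frac{F_i(\mu)}{D(\mu)^2}-f_i(x^*)\right|\le\frac1E\le\eta\quad(i=0,\dots,m).$$

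With probability at least $7/8$ the list contains such a point. It passes the test in Step 4, so the selected point has the stated properties by Observation 4.1. The cost follows from the three propositions, from $\log\log E'=O(\log n)+\log\log E$, and from the fact that Step 4 solves one linear system. □

## 5 The general case

We set $\eta=\rho/8$ and draw the upper triangular entries of the matrices $\Delta_i$ independently and uniformly from

$$\{\delta j/S:\ j=0,\dots,S-1\}.$$

We use $S=S_1=n^{O(1)}$ in the leading $n\times n$ blocks and $S=S_2=2^{O(n)}$ in the last columns. Both are sufficiently large powers of two, with $S_2\ge S_1$. Sampling takes $\tilde O(n^2)$ operations.

**Proposition 5.1** *There is an integer constant $c'$ such that the following holds with $E=(\Omega/\rho)^{n^{c'}}$. With probability at least $7/8$, no polynomial of Proposition 4.1 vanishes at the data of (2), and every global minimizer of (2) is $E$-regular.*

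*Proof of Theorem 3.1* Sample (2) and run Algorithm 1 on it with this $E$. We may assume $E\ge\max\{\Omega+1,1/\eta\}$. Report failure if a step is undefined, if the operation count exceeds the bound of Theorem 4.1, or if the output violates some inequality $f_i(\bar x)\le\rho$. The cost is $\tilde O(\mathcal T(\Omega/\rho))$.

Let (1) be feasible. By Observation 3.1, Proposition 5.1 and Theorem 4.1, with probability at least $3/4$ we obtain $\bar x$ with $\bar f_i(\bar x)\le\eta$ for $i\ge1$ and $\bar f_0(\bar x)\le\bar v+\eta$. Observation 3.1 then gives $f_i(\bar x)\le3\eta\le\rho$ and $f_0(\bar x)\le v^*+3\eta\le v^*+\rho$. □

Since high accuracy is cheap, exact questions can also be answered. We need a separation bound of the kind found in [12].

**Proposition 5.2** *If (1) is feasible and $z$ is integral, then either $v^*=0$ or $|v^*|\ge\Omega^{-n^{O(1)}}$.*

**Corollary 5.1** *Let $z$ be integral, let the constraints be convex and strictly feasible, and let $\gamma$ be an integer with $|\gamma|\le\Omega$. With probability at least $3/4$, one can decide which of $v^*<\gamma$, $v^*=\gamma$, $v^*>\gamma$ holds in $\tilde O(\mathcal T(\Omega))$ operations. For $m=2$ the cost is $\tilde O(n^\omega+n^2\log\log\Omega)$.*

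*Proof* The problem

$$\min\{-2s:\ \|y\|^2+s^2\le1,\ \ f_i(2y)+2s\le0,\ i=1,\dots,m\}$$

has the form (1), with $m+1$ constraints and integer data. Its value is negative by strict feasibility. Proposition 5.2 therefore shows that Theorem 3.2 applies with $\chi=\Omega^{n^{O(1)}}$. Applied to the objective $f_0-\gamma$, the same proposition gives $\kappa=\Omega^{-n^{O(1)}}$ such that $v^*=\gamma$ or $|v^*-\gamma|\ge\kappa$. A feasible $\kappa/3$-optimal point distinguishes the three cases. □

## 6 Proofs of the intermediate results

### 6.1 Proof of Proposition 4.1

We use block Krylov sequences, as Kaltofen and Villard do in [15]. Villard [26] has recently computed $\det(\lambda I-L(t))$ in $O(n^\omega)$ operations for a special class of linear pencils $L(t)$. Proposition 4.1 is a counterpart of that result for generic pencils in several variables.

**Lemma 6.1** *Let $T\in\mathbb R^{N\times N}$, $V\in\mathbb R^{N\times s}$ and $K_j=V^TT^jV$. Suppose that*

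$$\operatorname{rank}[V,TV,\dots,T^{r-1}V]=\operatorname{rank}[V,T^TV,\dots,(T^T)^{r-1}V]=N. \tag{3}$$

*Then $K_0,\dots,K_{4r}$ can be computed from $K_0,\dots,K_{2r}$ in $\tilde O(s^\omega r)$ operations.*

*Proof* Let $K(t)=\sum_jK_jt^j$. By (3), $T^rV=\sum_{j<r}T^jV\Gamma_j$ for some matrices $\Gamma_j$. Put $R=I-\sum_{j<r}\Gamma_jt^{r-j}$. Then $R(0)=I$, and $KR$ is a polynomial matrix of degree less than $r$. In the same way there is a matrix $L$ of degree at most $r$, with $L(0)=I$, such that $LK$ has degree less than $r$.

Consider the module of pairs $(u,v)$ of polynomial row vectors with $uK\equiv v\pmod{t^{2r+1}}$. A row-reduced basis of this module can be computed in $\tilde O(s^\omega r)$ operations [11]. If $(u,v)$ belongs to the module and has degree at most $r$, then $uKR-vR$ has degree at most $2r$ and is divisible by $t^{2r+1}$. It is therefore zero, so $uK=v$ exactly.

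The rows of $(L,LK)$ belong to the module. Since the basis is row-reduced, they are polynomial combinations of basis rows of degree at most $r$. As $L(0)=I$, we can select $s$ of these basis rows whose vectors $u(0)$ are independent. They form a pair $(U,W)$ with $U(0)$ invertible and $K=U^{-1}W$. Newton iteration expands this series to order $4r$ within the stated cost. □

We now compute $P$; the computation of $D$ is identical. Let $N=n+1$, $y=(\mu_1,\dots,\mu_{m-1})$ and

$$T(y)=-M_m^{-1}\Big(M_0+\sum_{i<m}y_iM_i\Big),\qquad\text{so that}\qquad P=\det M_m\cdot\det(\mu_mI-T(y)).$$

Let $r$ run through $1,2,4,\dots$ up to the first value $r\ge N$. Let $V_r$ consist of the first $s=\lceil N/r\rceil$ columns of the identity matrix. We require that $\det M_m\ne0$, and that (3) hold for $T(y)$ and $V_r$ for every such $r$ and every $y\in\{0,\dots,4r\}^{m-1}$.

For a given $r$, these rank conditions hold when $M_m=I$, $M_1=\dots=M_{m-1}=0$, and $-M_0$ has entry $1$ in the positions $(i,j)$ with $|i-j|=s$ and $0$ elsewhere. Indeed, the first $j$ Krylov blocks then span the first $\min\{N,js\}$ coordinate vectors. So each rank condition follows from the nonvanishing of a minor which is not identically zero. Clearing powers of $\det M_m$ gives the required moderate polynomials.

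At level $r$ we store the polynomial matrices $V_r^TT(y)^jV_r$ for $j\le2r$. Level $1$ costs $O(n^\omega)$. To pass to level $2r$, evaluate these matrices on $\{0,\dots,4r\}^{m-1}$ and apply Lemma 6.1 at each point. The $j$th matrix has degree at most $j$ in $y$, so interpolation recovers it for all $j\le4r$. Then keep the leading blocks of order $\lceil N/2r\rceil$. Since $rs=O(n)$, a level costs $\tilde O(r^ms^\omega)=\tilde O(n^\omega+n^m)$.

At the last level $s=1$. By (3), the Hankel matrix of order $N$ of the scalar sequence is nonsingular at each grid point. Its minimal recurrence is therefore the characteristic polynomial of $T(y)$. We compute it for all $y\in\{0,\dots,N\}^{m-1}$ and interpolate, in $\tilde O(n^m)$ operations. □

### 6.2 Proof of Proposition 4.2

We start with a reduction procedure which will be used several times. Let $p$ be fixed, and let $r_1,\dots,r_p$ be polynomials of total degree at most $d$ in $X_1,\dots,X_p$ over a commutative ring. Call a monomial *reduced* if all its exponents are less than $2d$.

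In one *round* we write a polynomial as $U=U_0+\sum_iX_i^{2d}U_i$. Here $U_0$ collects the reduced terms, and every other term is assigned to the first possible index $i$. We then replace $U$ by $U_0+\sum_ir_iU_i$.

**Remark 6.1** A round lowers the total degree of the nonreduced part by at least $d$. If $\deg U\le\Delta$, then after $\lceil\Delta/d\rceil$ rounds we reach a combination $\operatorname{red}U$ of reduced monomials. It is congruent to $U$ modulo the polynomials $X_i^{2d}-r_i$ and depends linearly on $U$. A round costs $\tilde O(\Delta^p)$ operations over $\mathbb R$, and $\tilde O(h\Delta^p)$ real operations over $\mathbb R[t]/(t^h)$.

We also use the transposition principle [4, Chap. 13]. If a linear map is computed by $N$ additions and multiplications by known scalars, then its transpose is computed by $O(N)$ such operations, plus a number proportional to the number of inputs and outputs. The fast algorithms for grid evaluation, grid interpolation and multiplication by a known polynomial are of this type.

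Let $\mathcal P$ be the space of real polynomials of degree less than $k$ in each of $X_1,\dots,X_p$. To evaluate at arbitrary points, we move a grid to those points and expand in the time variable. Expanding along a path from an easy input goes back to Strassen [24]. Reduction modulo relations among the evaluation points is used by van der Hoeven and Lecerf [14].

**Lemma 6.2** *Fix $p$, and let $k^p$ points $\beta_j\in\mathbb R^p$ be given. Each of the following tasks takes $\tilde O(k^{p+3})$ operations:*

*(i) given $F\in\mathcal P$, compute all the values $F(\beta_j)$;*

*(ii) given real weights $\lambda_j$, compute $\sum_j\lambda_j\beta_{j1}^{e_1}\cdots\beta_{jp}^{e_p}$ for all $e\in\{0,\dots,k-1\}^p$.*

*Proof* Index the points by $j\in\Gamma=\{0,\dots,k-1\}^p$. Put $d=pk$ and $\alpha_j(t)=j+t(\beta_j-j)$. For $U\in\mathbb R[[t]][X]$ write

$$U^\sharp_j(t)=U(t,\alpha_j(t)).$$

Evaluation on $\Gamma$ is an isomorphism from $\mathcal P$ to $\mathbb R^\Gamma$. Hence $U\mapsto U^\sharp$ is an isomorphism from $\mathcal P[[t]]$ to $\mathbb R[[t]]^\Gamma$. So there are unique $B_i,r_i\in\mathcal P[[t]]$, $i=1,\dots,p$, such that

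$$(B_i)^\sharp_j=\beta_{ji}-j_i,\qquad(r_i)^\sharp_j=\alpha_{ji}(t)^{2d}\qquad(j\in\Gamma). \tag{4}$$

These have total degree at most $d$ in $X$. Use the $r_i$ to define red over the ring $\mathbb R[[t]]$, and set

$$\mathcal DU=\operatorname{red}\Big(\frac{\partial U}{\partial t}+\sum_iB_i\frac{\partial U}{\partial X_i}\Big).$$

By (4), reduction does not change $U^\sharp$, and the chain rule gives $(\mathcal DU)^\sharp=dU^\sharp/dt$. Writing $[t^h]$ for the coefficient of $t^h$, we get

$$[t^h]\,U^\sharp_j=\frac1{h!}(\mathcal D^hU)(0,j). \tag{5}$$

To compute $\mathcal DU$ modulo $t^a$, we need $U$ modulo $t^{a+1}$, but $B_i$ and $r_i$ only modulo $t^a$. Thus the right-hand side of (5) requires $B_i$ and $r_i$ only modulo $t^h$. If $U\in\mathcal P[[t]]$, all intermediate polynomials have degree at most $(2p+1)d$ in $X$, so each reduction takes $O(1)$ rounds. Therefore (5) can be evaluated for all $j\in\Gamma$ in $\tilde O((h+1)^2k^p)$ operations.

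We can now compute the $B_i$ and $r_i$ order by order. Their constant terms come from interpolation on $\Gamma$. Suppose that all of them are known modulo $t^h$. Let $W=\sum_lW_lt^l$ be one of them, and let $W_{<h}$ be its known part. Then

$$W_h(j)=[t^h]\,W^\sharp_j-[t^h]\,(W_{<h})^\sharp_j\qquad(j\in\Gamma).$$

The first term is explicit by (4), and the second is computed by (5). Interpolation on $\Gamma$ gives $W_h$. Reaching order $d$ costs $\tilde O(k^{p+3})$.

For $F\in\mathcal P$, each $F^\sharp_j$ is a polynomial in $t$ of degree less than $d$. Hence

$$F(\beta_j)=F^\sharp_j(1)=\sum_{h<d}\frac1{h!}(\mathcal D^hF)(0,j),$$

which proves (i). Once the $B_i$ and $r_i$ are known, this last computation is a linear algorithm in the coefficients of $F$. Its transpose solves (ii). □

To prove Proposition 4.2, fix an integer $a>3/\varepsilon$, and let $k=\lceil(d+1)^{1/a}\rceil$ and $p=am$. Write all exponents in base $k$. The given polynomial becomes an element of $\mathcal P$ in the $p$ quantities $\mu_i^{k^l}$, $0\le l<a$. Since $k^p=\Theta(d^m)$, a constant number of applications of Lemma 6.2(i) suffice. They cost $\tilde O(d^{m+3/a})=O(d^{m+\varepsilon})$. □

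### 6.3 Proof of Proposition 4.3

For $\sigma\ne0$ consider the system

$$G_i(\mu)+\sigma\mu_i^{2d}=0,\qquad i=1,\dots,m. \tag{6}$$

Deformation by pure powers is classical [5]. We double the degree so that Remark 6.1 applies, with $r_i=-G_i/\sigma$.

The leading monomials in (6) are pairwise coprime. Hence the $\nu=(2d)^m$ reduced monomials form a basis of the quotient algebra, and (6) has $\nu$ complex zeros $w^1,\dots,w^\nu$, listed with multiplicity. Multiplication by a polynomial $U$ in this algebra has eigenvalues $U(w^1),\dots,U(w^\nu)$ [9].

Let $J_\sigma$ be the Jacobian determinant of the polynomials $\mu_i^{2d}-r_i$. For systems of this form, the global residue is the top coefficient of the normal form, and the trace of $U$ is the residue of $UJ_\sigma$ [6]. That is,

$$\operatorname{Tr}U:=\sum_lU(w^l)=\text{coefficient of }(\mu_1\cdots\mu_m)^{2d-1}\text{ in }\operatorname{red}(UJ_\sigma). \tag{7}$$

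The next lemma follows the reduction of power projection to multivariate evaluation due to Kedlaya and Umans [16], which is applied to bivariate systems in [25]. Those papers work over finite fields; see [18] for the algebraic model. Here Lemma 6.2 supplies the evaluation step over $\mathbb R$.

**Lemma 6.3** *Let $\sigma$ be real, and let $\xi$ and $W$ be real polynomials of degree at most one. The numbers $\operatorname{Tr}(W\xi^e)$, $0\le e\le\nu$, can be computed in $O(d^{m+\varepsilon})$ operations.*

*Proof* Fix $p>m(m+3)/\varepsilon$ and let $k=\lceil(\nu+1)^{1/p}\rceil$. Compute $g_l=\operatorname{red}(\xi^{k^l})$, $0\le l<p$, by binary powering with a reduction after each product. This costs $\tilde O(\nu)$. If $e$ has digits $e_l$ in base $k$, then $\xi^e$ is congruent to $\prod_lg_l^{e_l}$. This product has degree less than $\Delta=2dpk$ in each variable.

Let $U$ be any polynomial with these degree bounds, given by its values on $Y=\{0,\dots,\Delta-1\}^m$. By (7), we obtain $\operatorname{Tr}(WU)$ through interpolation, multiplication by $WJ_\sigma$, and $O(k)$ rounds of reduction. This is a linear algorithm of cost $\tilde O(k\Delta^m)$. Its transpose computes weights $\lambda_y$ such that $\operatorname{Tr}(WU)=\sum_{y\in Y}\lambda_yU(y)$ for all such $U$. In particular,

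$$\operatorname{Tr}(W\xi^e)=\sum_{y\in Y}\lambda_y\prod_lg_l(y)^{e_l}.$$

Evaluate the $g_l$ on $Y$. Split the points $(g_0(y),\dots,g_{p-1}(y))$ into $O(k^m)$ groups of size $k^p$, padding with zero weights, and apply Lemma 6.2(ii) to each group. The total cost is $\tilde O(\nu k^{m+3})=O(d^{m+\varepsilon})$. □

We now prove the proposition. All norms are maximum norms. The quantities $K_1,K_2,K_3$ have the form $E^{d^c}$, with successively chosen integer constants $c$ that depend only on $m$.

*Choice of $\sigma$.* Let $Q(\mu)=(\mu_i^{2d})_i$. Choose $K_1$ to bound $\|G'(\mu^*)^{-1}\|$, which is possible by Cramer's rule. Let it also bound $\|Q\|$, $\|Q'\|$ and the Lipschitz constant of $G'$ on the complex unit ball around $\mu^*$. Put $r=1/(4K_1^2)$, $\sigma=r^2/E$ and

$$\Psi(\mu)=\mu-G'(\mu^*)^{-1}\big(G(\mu)+\sigma Q(\mu)\big).$$

On the closed complex ball of radius $r$ around $\mu^*$ we have $\|\Psi'\|\le K_1^2(r+\sigma)\le1/2$. Moreover, $\|\Psi(\mu^*)-\mu^*\|\le\sigma K_1^2=r/(4E)$. By the contraction principle, (6) has exactly one zero in this ball, say $w^1$, and $\|w^1-\mu^*\|\le r/(2E)$. It is simple because $\|\Psi'(w^1)\|<1$. Every other zero is at distance at least $r/2$ from $w^1$.

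A zero $w$ with $\|w\|\ge1$ satisfies $\sigma\|w\|^{2d}\le E(d+1)^m\|w\|^d$. So all zeros have norm at most $K_2$.

*Choice of a linear form.* Let $S$ be the least power of two with $S\ge8\nu$. Draw $\theta$ uniformly from $\{1,\dots,S\}^m$ and put $\xi(\mu)=\theta^T\mu$. For $l\ne1$ there is an index $i$ with $|w^l_i-w^1_i|\ge r/2$. Once the other entries of $\theta$ are fixed, at most one value of $\theta_i$ gives $|\xi(w^l)-\xi(w^1)|<r/4$. Thus, with probability at least $7/8$,

$$|\xi(w^l)-\xi(w^1)|\ge r/4\qquad\text{for all }l\ne1. \tag{8}$$

*Computation of the list.* As in the rational univariate representation [21], let

$$C(t)=\prod_l\big(t-\xi(w^l)\big),\qquad N_i(t)=\sum_lw^l_i\prod_{h\ne l}\big(t-\xi(w^h)\big).$$

The power sums of the roots of $C$ are the traces $\operatorname{Tr}\xi^e$, and $N_i/C=\sum_{e\ge0}\operatorname{Tr}(\mu_i\xi^e)\,t^{-e-1}$. Hence Lemma 6.3 gives $C$ and all $N_i$ in $O(d^{m+\varepsilon})$ operations. Their coefficients are bounded by $E^{d^{O(1)}}$.

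Let $t^*=\xi(w^1)$. Under (8) we have $|C'(t^*)|\ge(r/4)^\nu$ and $N_i(t^*)/C'(t^*)=w^1_i$. Therefore, for a suitable $K_3$, each $N_i/C'$ is defined and $K_3$-Lipschitz on the disc of radius $1/K_3$ around $t^*$.

By a theorem of Neff and Reif [17], all roots of a monic polynomial of degree $\nu$ with coefficients bounded by $2^b$, $b\ge\nu$, can be approximated within $2^{-b}$ in $\tilde O(\nu)\log b$ arithmetic operations. No separation of the roots is required. We use it to approximate the roots of $C$ within $1/(2EK_3)$. A suitable $b$ is found by repeated squaring, and the cost is $\tilde O(d^m)\log\log E$.

Evaluate $C'$ and the $N_i$ at all the approximations $t$. For each $t$ with $C'(t)\ne0$, put the real part of $(N_i(t)/C'(t))_i$ on the list. Under (8), the approximation of $t^*$ gives a point within $1/(2E)+r/(2E)\le1/E$ of the real point $\mu^*$. □

### 6.4 Proofs of Propositions 5.1 and 5.2

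The first lemma shows that minimizers are usually regular. We use three facts from [13]. The degree of an algebraic set is at most the product of the degrees of its defining equations. Passing to the closure of a linear projection does not increase the degree. A proper algebraic subset of degree $e$ lies in a hypersurface of degree at most $e$.

For $I\subseteq\{1,\dots,m\}$ let $X_I=\{x\in\mathbb C^n: f_i(x)=0,\ i\in I\}$. Let $N_I(x)$ be the matrix with columns $A_ix+a_i$, $i\in I$.

**Lemma 6.4** *Let $f_0,\dots,f_m$ be arbitrary real quadratic functions.*

*(i) Fix all data except $(c_1,\dots,c_m)$. If this vector lies outside a certain hypersurface of degree $2^{O(n)}$, then $N_I$ has independent columns everywhere on $X_I$, for every $I$.*

*(ii) Fix all data except $a_0$, and suppose that the conclusion of (i) holds and $\det A_0\ne0$. If $a_0$ lies outside a certain hypersurface of degree $2^{O(n)}$, then every global minimizer is regular.*

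*Proof* (i) For $j\in I$, consider the set of $(x,\lambda,(c_i)_{i\in I})$ with $f_i(x)=0$ for $i\in I$, $N_I(x)\lambda=0$ and $\lambda_j=1$. It has degree at most $2^{n+m}$. Its projection to the last group of coordinates consists of critical values of $x\mapsto(-x^TA_ix-2a_i^Tx)_{i\in I}$. By Sard's theorem this constructible set is not Zariski dense. Now take the union over $I$ and $j$.

(ii) If $X_I$ is nonempty, then $X_I\times\mathbb C^I$ is smooth of dimension $n$. Set $\mu_i=0$ for $i\notin I$, and map this variety to $\mathbb C^n$ by

$$\varphi(x,\mu)=-H(\mu)x-\sum_{i\in I}\mu_ia_i.$$

Let $Y_I$ be the subset on which

$$D(\mu)\cdot\prod_{i\in I}\mu_i\cdot\det\begin{pmatrix}H(\mu)&N_I(x)\\N_I(x)^T&0\end{pmatrix}=0. \tag{9}$$

Since $D(0)\ne0$, the first two factors vanish on a set of dimension at most $n-1$. The last factor vanishes exactly at the critical points of $\varphi$. Hence $\varphi(Y_I)$ is not Zariski dense. The graph of $\varphi$ over $Y_I$ is defined by (9) and at most $n+m$ quadratic equations. So the union of the sets $\varphi(Y_I)$ lies in a hypersurface of degree $2^{O(n)}$.

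Let $a_0$ lie outside this hypersurface, and let $x^*$ be a minimizer with active set $I$. The active gradients are independent, so there is a real multiplier $\mu^*$ supported on $I$ with $a_0=\varphi(x^*,\mu^*)$. No factor in (9) vanishes at $(x^*,\mu^*)$. Thus $x^*=x(\mu^*)$, and $G_i=\mu_iD^2f_i(x(\mu))$ vanishes at $\mu^*$ for all $i$.

For $i\notin I$, row $i$ of $G'(\mu^*)$ is the $i$th coordinate vector multiplied by $D^2f_i(x^*)\ne0$. Since $\partial_jx(\mu)=-H^{-1}(A_jx+a_j)$, the $I\times I$ block of $G'(\mu^*)$ is

$$-2D^2\operatorname{diag}(\mu^*_I)\,N_I^TH^{-1}N_I.$$

This block is nonsingular, by the Schur complement formula for the last factor in (9). Hence $J(\mu^*)\ne0$. □

Quantitative bounds require polynomials of much lower degree. We obtain them from (6), in the manner of Canny's generalized characteristic polynomial [5].

**Lemma 6.5** *Let $(U_1,U_2)$ be one of the pairs $(1,\mu_i)$, $(1,D)$, $(1,J)$, $(D,P)$. There is a nonzero moderate polynomial $\Pi(z;T)$ with the following property. For any data $z$, if $G(\mu^*)=0$ and $D(\mu^*)J(\mu^*)\ne0$, then*
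$$\Pi\big(z;\,U_2(\mu^*)/U_1(\mu^*)\big)=0.$$

*Proof* Consider (6) with $d=2n+1$, and the matrix of multiplication by $TU_1-U_2$ in the basis of reduced monomials. Its entries are obtained in at most $c=O(1)$ rounds of reduction. After multiplication by $\sigma^c$ they are moderate polynomials in $(z,\sigma,T)$. Hence the determinant

$$\Theta(z,\sigma,T)=\sigma^{c\nu}\prod_l\big(TU_1(w^l)-U_2(w^l)\big)$$

is moderate. It is clearly nonzero when $U_1=1$. For the pair $(D,P)$, a zero $w$ of (6) with $D(w)=P(w)=0$ satisfies $G(w)=0$, and hence $w=0$. This is impossible when $D(0)=\det A_0\ne0$. So $\Theta$ is nonzero in this case too.

Let $\Pi$ be the coefficient of the lowest power $\sigma^e$ occurring in $\Theta$. By the implicit function theorem, (6) has zeros $w(\sigma)$ which tend to $\mu^*$ as $\sigma\to0$. For small $\sigma\neq0$, the polynomial $\sigma^{-e}\Theta$ vanishes at $T=U_2(w(\sigma))/U_1(w(\sigma))$. Letting $\sigma\to0$ proves the claim. □

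The last lemma is a quantitative form of the Schwartz–Zippel lemma.

**Lemma 6.6** *Let $R$ be a nonzero integer polynomial of degree at most $e$. Draw its variables independently, each uniformly from a real arithmetic progression with at least $S$ terms and step at least $h$, where $0<h\le1$. Then $|R|\ge(h/2)^e$ with probability at least $1-e/S$.*

*Proof* We use induction on the number of variables; constants are trivial. Let $R$ have degree $k$ in the first variable. Its leading coefficient has modulus at least $(h/2)^{e-k}$, except with probability $(e-k)/S$. Fix the other variables so that this holds. Each of the $k$ complex roots is at distance less than $h/2$ from at most one term of the progression. So, except with further probability $k/S$, all $k$ linear factors have modulus at least $h/2$. □

*Proof of Proposition 5.1* Let $\bar z$ be the data of (2). Consider the polynomials of Proposition 4.1, the polynomial $\det A_0$, and all nonzero coefficients with respect to $T$ of the polynomials $\Pi$ of Lemma 6.5. These are $n^{O(1)}$ moderate polynomials. Apply Lemma 6.6 with $h=\delta/S_2$. For a large enough $S_1=n^{O(1)}$, with probability at least $15/16$ they all have modulus in $[1/E_0,E_0]$ at $\bar z$, where $E_0=(\Omega/\rho)^{n^{O(1)}}$.

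Next apply the usual Schwartz–Zippel lemma to the two hypersurfaces of Lemma 6.4, each time conditioning on the remaining data. For a large enough $S_2=2^{O(n)}$, the probability that the perturbed $A_0$ is nonsingular while some minimizer is not regular is at most $1/16$.

Outside these two exceptional events, let $\mu^*$ be the multiplier of a regular minimizer. By Lemma 6.5, each of $\mu_i^*$, $D(\mu^*)$ and $J(\mu^*)$ is a root of a nonzero polynomial whose nonzero coefficients have modulus in $[1/E_0,E_0]$. By Cauchy's bound, each is zero or has modulus in $[1/(2E_0^2),2E_0^2]$. Since $D(\mu^*)$ and $J(\mu^*)$ are nonzero, the minimizer is $2E_0^2$-regular. □

*Proof of Proposition 5.2* The data of (2) can be written as $z+\eta\zeta$, where $\zeta$ ranges over a full-dimensional box independent of $\eta$. Fix $\zeta$ and let $\bar v_\eta$ be the optimal value. By Observation 3.1, $\bar v_\eta\le v^*+\eta$, the minimizers are bounded, and their limit points as $\eta\to0$ are feasible for (1). Hence $\bar v_\eta\to v^*$.

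The set of data having a nonregular minimizer is semialgebraic, and it has measure zero by Lemma 6.4 and Fubini's theorem. So, for almost every $\zeta$, the minimizers are regular for all $\eta=1/j$, $j\ge8$. The value at a regular minimizer is $P(\mu^*)/D(\mu^*)$. With $\Pi$ taken from Lemma 6.5 for the pair $(D,P)$, we get $\Pi(z+\eta\zeta;\bar v_\eta)=0$.

Let $\Pi_0(\zeta;T)$ be the nonzero homogeneous part of lowest degree in $\zeta$ of $\Pi(z+\zeta;T)$. Divide by the corresponding power of $\eta$ and let $\eta\to0$. This gives $\Pi_0(\zeta;v^*)=0$ for almost every $\zeta$ in the box, and hence for all $\zeta$. Any nonzero coefficient of $\Pi_0$ with respect to $\zeta$ is therefore a polynomial in $T$ vanishing at $v^*$. Its coefficients are integers bounded by $\Omega^{n^{O(1)}}$, and Cauchy's bound gives the claim. □

### 6.5 Proof of Proposition 3.1

Fix $n$ and $\rho$. There are at most $3^T$ computation paths which halt within $T$ operations, counting the outcomes of comparisons and coin flips. Along each path, the first output coordinate is a quotient $p(a)/q(a)$ of real polynomials of degree at most $2^T$, with $q(a)\ne0$ for the inputs that follow the path. A correct output satisfies $|p(a)/q(a)-\sqrt a|\le\rho$.

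Let $k=2^{T+1}+1$ and $N=3^T(k+1)$. Take $N$ equally spaced values $u$ from $1/2$ to $1$, and consider the inputs $a=u^2$. Some path is correct for $k+1$ of these values, whose mutual distances are at least $1/(2N)$.

Scale $p$ and $q$ so that the largest coefficient of $q$ has modulus one. The polynomial $W(u)=p(u^2)-u\,q(u^2)$ has degree at most $k$, and its odd part has a coefficient of modulus one. At the $k+1$ values we have $|W|\le k\rho$. Lagrange's interpolation formula gives

$$1\le(k+1)\,k\rho\,(4N)^k.$$

Thus $\log(1/\rho)=O(T2^T)$, which proves the claim. □
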